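# A Short Proof of the Information Bottleneck Coding Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coding theorem of Gilad-Bachrach, Navot and Tishby identifies the *Information Bottleneck* function with the least rate at which a source can be encoded while a prescribed amount of information about a second variable is retained. We give a short, self-contained proof. A fixed price is charged for each codeword, and the codebook is chosen to maximize accuracy minus cost. Comparing it with a one-word codebook bounds its rate, and comparing it with the codebooks that have one more word bounds its accuracy. No random codebook, joint typicality or symmetrization is needed, and no other coding theorem is invoked. The proof covers every joint distribution on finite alphabets and needs one reproduction letter fewer than the original statement.

## 1 Introduction

A short description of data is useful for learning only if it still says something about the quantity to be predicted. The *Information Bottleneck* (IB) of Tishby, Pereira and Bialek [16] expresses this tension by two mutual informations. A representation $U$ of the data $X$ has complexity $I(X;U)$, and its accuracy with respect to a target $Y$ is $I(U;Y)$.

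Gilad-Bachrach, Navot and Tishby [12, Theorem 2] showed that the best tradeoff between these quantities is also the best tradeoff available to deterministic block codes. The hard direction is to produce the codes. Their proof draws a codebook at random, and so do the shorter proofs that can be assembled from later work.

In this paper the tradeoff itself selects the code. Suppose that each codeword has a small price, and take the most profitable codebook. It cannot be large, because accuracy is bounded. It cannot be inaccurate, because then some additional word would be worth buying. These two observations replace the whole random coding argument.

### 1.1 Summary of Results

- Section 2 recalls the coding problem. Section 3 compares our argument with earlier ones and credits its ingredients.
- Section 4 proves the coding theorem. The main step is Lemma 1, on priced codebooks.
- Section 5 proves the cardinality bound used in the converse, and notes that our assumption on the reproduction alphabet cannot be weakened.

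### 1.2 Preliminaries and Notation

All alphabets are finite and logarithms are to base 2. The pair $(X,Y)$ has distribution $p(x,y)$ on $\mathcal X\times\mathcal Y$, and $(X_i,Y_i)$ are independent copies of it. We discard letters of probability zero, but $p(x,y)$ may have zero entries. A *representation* is a finite-valued random variable $U$ such that $U\to X\to Y$ is a Markov chain.

We use only the chain rule, continuity of entropy, nonnegativity of the divergence $D_{KL}$ with its usual consequences for entropy, and Chebyshev's inequality.

## 2 Problem Setting

Fix a reproduction alphabet $\hat{\mathcal X}$ with $|\hat{\mathcal X}|\ge|\mathcal X|+1$. The definitions below are those of [12], where $|\hat{\mathcal X}|\ge|\mathcal X|+2$ is assumed.

**Definition 1 (Code).** *A code of length $n$ is a pair of maps $f_n:\mathcal X^n\to\{1,\dots,N\}$ and $g_n:\{1,\dots,N\}\to\hat{\mathcal X}^n$. With $\hat X^n=g_n(f_n(X^n))$, its rate and its $Y$-information are*
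$$R_n=\frac1n\log N,\qquad Y_{info}(f_n,g_n)=\frac1n\sum_{i=1}^n I(\hat X_i;Y_i).$$

Given $X_i$, the variable $Y_i$ is independent of $X^n$. Hence each $\hat X_i$ is a representation for the pair $(X_i,Y_i)$.

**Definition 2 (Rate Information Function).** *Call $(R,I_Y)$ achievable if some sequence of codes has $R_n\to R$ and $\lim Y_{info}(f_n,g_n)\ge I_Y$. Then $R(I_Y)$ is the infimum of those $R$ for which $(R,I_Y)$ lies in the closure of the set of achievable pairs.*

**Definition 3 (IB-Function).** *For $0\le I_Y\le I(X;Y)$,*
$$R^{(I)}(I_Y)=\min\{I(X;U): U\text{ is a representation with values in }\hat{\mathcal X},\ I(U;Y)\ge I_Y\}.$$

A copy of $X$ meets the constraint, and the channels $p(u|x)$ that meet it form a compact set. So the minimum is attained.

## 3 Relation to Earlier Proofs

The achievability proof in [12] introduces $|\mathcal X||\hat{\mathcal X}|$ distortion measures and a notion of typicality for all of them at once. It draws a random codebook, whose analysis is referred to [7]. It then symmetrizes the code under cyclic shifts and passes to the limit in the distribution of each coordinate. The converse quotes the convexity of the IB-function from [18].

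The simplest route we know in the later literature views the IB as source coding under logarithmic loss [14, 6]; see [13] for a survey. One distortion measure then suffices, and the difficulty moves into the rate-distortion theorem. That theorem has several proofs.

- *Random covering* [7] draws $M$ independent words and bounds the probability that all of them fail, using a change of measure and the inequality $(1-ab)^M\le 1-a+e^{-bM}$. It then converts this probability into a mean distortion and extracts one good codebook.
- *The likelihood encoder* [9] and *channel simulation* [17, 15] give brief deductions from a stronger result, such as the soft covering lemma or the strong functional representation lemma. That result needs its own proof, and the randomness must be removed afterwards.
- *Maximal codes* [11, 8] avoid random codebooks. They use typical sets and a channel code for the backward channel, whose size is bounded by a channel coding converse.

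We keep the logarithmic loss, a one-line change of measure, and the law of large numbers for a single sum. All the other steps are replaced by two comparisons between codebooks. The resulting code is deterministic from the start, and its mean accuracy is bounded directly.

The ingredients have precedents. Arguing from an extremal code goes back to Feinstein [11]. A price per codeword is the objective of facility location [5], and was used for codebook design in [19]. The gain from one extra word is averaged against an auxiliary distribution in the theory of greedy quantization [10] and of greedy channel codes [3]. These arguments are the closest relatives of Lemma 1. Lemma 2 is the standard variational bound on mutual information [2]. Up to smoothing, sign and a function of $x$, its score is the KL distortion of [16] and [12, Section 6]. The converse and Lemma 3 are the classical time-sharing and Carathéodory arguments [1, 18], written out in full. Our contribution is the achievability proof obtained by pricing codewords.

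## 4 The Coding Theorem

**Theorem 1.** *Let $|\hat{\mathcal X}|\ge|\mathcal X|+1$. For every $p(x,y)$ and every $0\le I_Y\le I(X;Y)$,*
$$R(I_Y)=R^{(I)}(I_Y).$$

### 4.1 The Lower Bound on $R(I_Y)$

A code read at a random coordinate is a representation. Its alphabet is too large, and we shrink it by Lemma 3, whose proof in Section 5 is independent of this section.

*Proof (Lower bound in Theorem 1).* Let $\mathcal S$ be the set of pairs $(R,J)$ such that $I(X;U)\le R$ and $I(U;Y)\ge J$ for some representation $U$ with values in $\hat{\mathcal X}$. It is closed, since the channels $p(u|x)$ form a compact set and mutual information is continuous.

For any code, the independence of the $X_i$ gives
$$nR_n\ge I(X^n;\hat X^n)=\sum_i H(X_i)-H(X^n|\hat X^n)\ge\sum_i\big(H(X_i)-H(X_i|\hat X_i)\big)=\sum_i I(X_i;\hat X_i).$$
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of $(X^n,Y^n)$. The pair $(X_T,Y_T)$ has distribution $p(x,y)$ and is independent of $T$, and $W=(T,\hat X_T)$ is a representation for it. By the chain rule,
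$$I(X_T;W)=\frac1n\sum_i I(X_i;\hat X_i)\le R_n,\qquad I(W;Y_T)=Y_{info}(f_n,g_n).$$
Lemma 3 reduces $W$ to at most $|\mathcal X|+1$ values without raising the first quantity or changing the second. Hence $(R_n,Y_{info}(f_n,g_n))\in\mathcal S$.

Since $\mathcal S$ is closed and is preserved by lowering $J$, it contains the closure of the achievable pairs. Finally, $(R,I_Y)\in\mathcal S$ implies $R\ge R^{(I)}(I_Y)$. $\square$

### 4.2 Achievability

We need two lemmas. The first finds a small codebook that does well on any bounded score.

**Lemma 1.** *Let $(A,B)$ have distribution $p(a,b)$ on a finite set $\mathcal A\times\mathcal B$. Let $s:\mathcal A\times\mathcal B\to\mathbb R$ take values in an interval of length $\Delta>0$, and let $K,M>0$. There is a nonempty $C\subseteq\mathcal B$ with $|C|\le M+1$ and*
$$E\max_{c\in C}s(A,c)\ \ge\ E\,s(A,B)-\Delta\Big(\frac KM+\delta\Big),\qquad\text{where }\ \delta=\Pr\big[p(A,B)>Kp(A)p(B)\big].$$

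*Proof.* Write $v_C(a)=\max_{c\in C}s(a,c)$, and choose a nonempty $C\subseteq\mathcal B$ that maximizes
$$E\,v_C(A)-\frac{\Delta}{M}\,|C|.$$
Comparison with a one-element set gives $\frac\Delta M(|C|-1)\le\Delta$, so $|C|\le M+1$.

Adding a word $b$ to $C$ raises $v_C(a)$ by $G(a,b)=\max\{s(a,b)-v_C(a),0\}\in[0,\Delta]$. Comparison with $C\cup\{b\}$ therefore gives $\sum_a p(a)G(a,b)\le\Delta/M$ for every $b$. Separating the pairs with $p(a,b)\le Kp(a)p(b)$ from the others, we get
$$E\,s(A,B)-E\,v_C(A)\le\sum_{a,b}p(a,b)G(a,b)\le K\sum_b p(b)\sum_a p(a)G(a,b)+\Delta\delta\le\frac{K\Delta}{M}+\Delta\delta.\qquad\square$$

The second lemma supplies a bounded score that certifies information about $Y$. Put $\mu=\min_y p(y)$.

**Lemma 2.** *Let $U$ be a representation with support $\mathcal U$, and let $0<\epsilon<1$. There is a function $s$ on $\mathcal X\times\mathcal U$, with values in an interval of length $\Delta=\log\frac1{\epsilon\mu}$, such that*

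(a) *$E\,s(X,U)\ge(1-\epsilon)I(U;Y)$;*

(b) *$E\,s(X,V)\le I(V;Y)$ for every representation $V$ with values in $\mathcal U$.*

*Proof.* Set
$$q(y|u)=(1-\epsilon)p(y|u)+\epsilon p(y),\qquad s(x,u)=\sum_y p(y|x)\log\frac{q(y|u)}{p(y)}.$$
The ratio lies in $[\epsilon,1/\mu]$, which gives the range of $s$. By the Markov property, $E\,s(X,V)=E\log\frac{q(Y|V)}{p(Y)}$ for every representation $V$ with values in $\mathcal U$.

For (a), take $V=U$ and use the concavity bound $\log((1-\epsilon)r+\epsilon)\ge(1-\epsilon)\log r$ with $r=p(Y|U)/p(Y)$. For (b),
$$I(V;Y)-E\,s(X,V)=\sum_v\Pr[V=v]\;D_{KL}\big[P_{Y|V=v}\,\big\|\,q(\cdot|v)\big]\ge0.\qquad\square$$

*Proof (Achievability in Theorem 1).* Let $U$ be any representation with values in $\hat{\mathcal X}$, and let $(X_i,U_i)$ be independent copies of $(X,U)$. For $n\ge2$ put $\epsilon=n^{-1/3}$, and take $s$ and $\Delta$ from Lemma 2. Apply Lemma 1 to $A=X^n$, $B=U^n$ and the score $\frac1n\sum_i s(x_i,u_i)$, with
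$$K=2^{n(I(X;U)+\epsilon)},\qquad M=2^{n(I(X;U)+2\epsilon)}.$$
The variable $\log\frac{p(X,U)}{p(X)p(U)}$ has mean $I(X;U)$ and a finite variance $\sigma^2$. By Chebyshev's inequality,
$$\delta=\Pr\Big[\frac1n\sum_i\log\frac{p(X_i,U_i)}{p(X_i)p(U_i)}>I(X;U)+\epsilon\Big]\le\frac{\sigma^2}{n\epsilon^2}.$$

Let $C\subseteq\mathcal U^n$ be the resulting codebook. Encode $x^n$ by the index of the first word of $C$ with the highest score, and decode the index to that word. Since $|C|\le M+1\le 2M$,
$$R_n\le I(X;U)+2\epsilon+\frac1n. \tag{1}$$
By Lemma 2(b) in each coordinate, followed by Lemma 1 and Lemma 2(a),
$$Y_{info}(f_n,g_n)\ \ge\ E\,\frac1n\sum_i s(X_i,\hat X_i)\ \ge\ (1-\epsilon)I(U;Y)-\Delta\Big(2^{-n\epsilon}+\frac{\sigma^2}{n\epsilon^2}\Big). \tag{2}$$
As $\Delta=O(\log n)$ and $n\epsilon^2=n^{1/3}$, the right sides of (1) and (2) tend to $I(X;U)$ and $I(U;Y)$.

Now let $U$ attain $R^{(I)}(I_Y)$. To obtain the limits that Definition 2 asks for, choose it with the largest $I(U;Y)$ in the compact set of minimizers. Every limit point $(R,J)$ of the bounded sequence $(R_n,Y_{info}(f_n,g_n))$ satisfies $R\le I(X;U)$ and $J\ge I(U;Y)$. It also lies in $\mathcal S$ by Section 4.1, so the choice of $U$ forces equality in both. Thus $R_n\to R^{(I)}(I_Y)$ and $Y_{info}(f_n,g_n)\to I(U;Y)\ge I_Y$. $\square$

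## 5 The Size of the Reproduction Alphabet

It remains to prove the reduction used in Section 4.1. The bound is due to Witsenhausen and Wyner [18].

**Lemma 3.** *For every representation $W$ there is a representation $U$ with at most $|\mathcal X|+1$ values such that $I(X;U)\le I(X;W)$ and $I(U;Y)=I(W;Y)$.*

*Proof.* Let $w$ range over the values of positive probability, and suppose there are more than $|\mathcal X|+1$ of them. Then the $|\mathcal X|+1$ homogeneous equations
$$\sum_w c_w\,p(x|w)=0\quad(x\in\mathcal X),\qquad\sum_w c_w\,H(Y|W=w)=0$$
have a nonzero solution. Choose its sign so that $\sum_w c_wH(X|W=w)\ge0$. Summing the first equations over $x$ gives $\sum_w c_w=0$, so some $c_w$ is negative.

Let $t>0$ be the largest number for which all the weights $p(w)+tc_w$ are nonnegative. At least one of them is then zero. Define $W'$ by the joint distribution
$$\big(p(w)+tc_w\big)\,p(x|w)\,p(y|x).$$
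The distribution of $(X,Y)$ is unchanged, $H(Y|W')=H(Y|W)$, and $H(X|W')\ge H(X|W)$. So $W'$ is a representation with fewer values, the same accuracy and no greater complexity. Repeat until at most $|\mathcal X|+1$ values remain. $\square$

This completes the proof of Theorem 1.

*Remark.* The theorem can fail when $|\hat{\mathcal X}|=|\mathcal X|$. Let $X$ be uniform on $k\ge3$ letters, and let $Y$ take each of the $k-1$ values other than $X$ with probability $\alpha\in(0,1/k)$. Benger, Asoodeh and Chen [4, Theorems 3–5] show that the IB-curve over unrestricted alphabets then begins with a straight segment. Its endpoints are attained with at most $k$ letters, and its interior points are not. The construction behind (1) and (2) does not use the size of $\hat{\mathcal X}$. Applying it to the upper endpoint on half of the block, with a constant output on the other half, reaches the midpoint with $k$ letters. At that point $R(I_Y)<R^{(I)}(I_Y)$.

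## 6 Conclusions and Further Research

We proved the IB coding theorem from elementary facts alone. Codes are obtained by maximizing a mean score minus a price per codeword, and the only probabilistic estimate is one use of Chebyshev's inequality. Lemma 1 allows any bounded score, so minus a distortion measure gives the direct part of the finite-alphabet rate-distortion theorem in the same way.

Two questions remain. (i) The codes above approach the IB-curve within $O(n^{-1/3}\log n)$, a bound we did not optimize. Can pricing give the sharp finite-length behavior? (ii) Is there an equally short pricing argument for problems with several encoders, where the known proofs use binning?

## References

1. R. Ahlswede and J. Körner. Source coding with side information and a converse for degraded broadcast channels. *IEEE Trans. Inform. Theory*, 21(6):629–637, 1975.
2. D. Barber and F. Agakov. The IM algorithm: a variational approach to information maximization. In *Advances in Neural Information Processing Systems 16*, 2003.
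3. S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. arXiv:1508.04095, 2015.
4. E. Benger, S. Asoodeh, and J. Chen. The cardinality bound on the information bottleneck representations is tight. arXiv:2305.07000, 2023.
5. G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser. Location of bank accounts to optimize float: an analytic study of exact and approximate algorithms. *Management Science*, 23(8), 1977.
6. T. A. Courtade and T. Weissman. Multiterminal source coding under logarithmic loss. *IEEE Trans. Inform. Theory*, 60(1), 2014.
7. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.
8. I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Academic Press, 1981.
9. P. Cuff and E. C. Song. The likelihood encoder for source coding. arXiv:1307.8327, 2013.
10. R. El Nmeir, H. Luschgy, and G. Pagès. New approach to greedy vector quantization. arXiv:2003.14145, 2020.
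11. A. Feinstein. A new basic theorem of information theory. *IRE Trans. Inform. Theory*, 4(4), 1954.
12. R. Gilad-Bachrach, A. Navot, and N. Tishby. An information theoretic tradeoff between complexity and accuracy. In *Proc. COLT*, 2003.
13. Z. Goldfeld and Y. Polyanskiy. The information bottleneck problem and its applications in machine learning. arXiv:2004.14941, 2020.
14. P. Harremoës and N. Tishby. The information bottleneck revisited or how to choose a good distortion measure. In *Proc. IEEE ISIT*, pages 566–570, 2007.
15. C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. arXiv:1701.02827, 2017.
16. N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *Proc. 37th Allerton Conference*, pages 368–377, 1999.
17. A. Winter. Compression of sources of probability distributions and density operators. arXiv:quant-ph/0208131, 2002.
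18. H. S. Witsenhausen and A. D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inform. Theory*, 21(5):493–501, 1975.
19. Q. Zhang, J. Danskin, and N. Young. A codebook generation algorithm for document image compression. arXiv:cs/0205029, 2002.
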